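\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\allowdisplaybreaks

\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\C}{C}
\newcommand{\K}{\mathcal{K}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newenvironment{Question}{\trivlist\item[]\itshape}{\endtrivlist}

\title{The price of not using the log loss function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk showed that a prediction algorithm that is optimal for a data sequence under the log loss function is also optimal under the Brier loss function, and that the converse fails. In his counterexample the sequence is trivial and only the algorithm is at fault. This note determines how badly the converse can fail when the algorithm may be replaced. Let $h$ be nondecreasing. A sequence that has a Brier-optimal algorithm can force \emph{every} algorithm to have log-loss randomness deficiency at least $h(T)$ at all large times $T$ if and only if $\sum_T h(T)^2/T^2<\infty$. Furthermore, Brier deficiency $d$, where $\ln T\ll d\ll T$, can be converted into log-loss deficiency about $0.8047\sqrt{dT}$, and the constant is best possible. Both results extend to all computable smooth proper mixable loss functions of finite degree $k\ge2$. Finally, the noncomputable sequences that have a Brier-optimal algorithm occupy exactly the diagonally noncomputable Turing degrees.
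\end{abstract}

\section{Introduction}

Suppose that an algorithm for probabilistic prediction has been selected using the Brier or spherical loss function and has turned out to be optimal for our data. What can we then achieve under the log loss function? Vovk \cite{Vovk:2015} measures the suboptimality of an algorithm by its randomness deficiency, the excess of its loss over the predictive complexity of the data. He proves that bounded deficiency under the log loss function implies bounded deficiency under every computable proper mixable loss function. In the other direction, developing an argument from \cite{Vovk:2001}, he exhibits an algorithm that is optimal under a loss function of degree $k$ and whose log-loss deficiency grows as $T^{1-1/k-\epsilon}$. (The Brier and spherical loss functions have $k=2$.) A list of open problems, present in the arXiv source of \cite{Vovk:2015} but not typeset, asks whether this is the right rate and what the best quantitative statement is.

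The data sequence in that example is $000\ldots$, so a different algorithm removes the deficiency altogether. On the other hand, if we insist on keeping the algorithm, no computable rate is an upper bound (Section~\ref{sec:FAQ}). We therefore study the best log-loss deficiency attainable by any algorithm. Section~\ref{sec:upper} bounds it from above, Section~\ref{sec:criterion} constructs sequences on which no algorithm can beat that bound, and Section~\ref{sec:constant} finds the exact constant for nearly optimal algorithms. Section~\ref{sec:degrees} shows that the gap between the loss functions can survive arbitrary computable processing of the data.

Predictive complexities under different loss functions have been compared before. Kalnishkan \cite{Kalnishkan:1999} found the tight linear inequalities between them by a probabilistic method, of which our Lemma~\ref{lem:drift} is a variant, and Vyugin and V'yugin \cite{Vyugin:2001} found nonlinear ones. Those results concern the complexities themselves rather than how closely an algorithm can approach them. Cabrera Pacheco and Williamson \cite{Cabrera:2023} develop the geometric side of \cite{Vovk:2015}. I am not aware of earlier upper bounds for our problem, or of earlier lower bounds that apply to all algorithms.

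\section{Loss Functions}

We use the setting of \cite{Vovk:2015}. A prediction $p\in[0,1]$ for a label $y\in\{0,1\}$ incurs the loss $\lambda(p,y)=\lambda_y(p)\in[0,\infty]$, finite when $0<p<1$. The function $\lambda_0$ increases from $\lambda_0(0)=0$, and $\lambda_1$ decreases to $\lambda_1(1)=0$. Write $\Expect_r v:=rv(1)+(1-r)v(0)$, with $0\cdot\infty:=0$. All our loss functions are \emph{CPMS}, which means:
\begin{itemize}
\item \emph{computable}, and in particular continuous as maps to $[0,\infty]$;
\item \emph{proper}: $B(r,p):=\Expect_r\lambda(p,\cdot)-\Expect_r\lambda(r,\cdot)\ge0$ for all $r,p$;
\item \emph{mixable}: for some rational $\eta>0$, the points of $[0,1]^2$ dominated coordinatewise by some $(e^{-\eta\lambda_0(p)},e^{-\eta\lambda_1(p)})$ form a convex set;
\item \emph{smooth}: $\lambda_0\in C^\infty[0,1)$, $\lambda_1\in C^\infty(0,1]$, and $\lambda_0',\lambda_1'$ have no common zero in $(0,1)$.
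\end{itemize}
As is well known, propriety gives $\lambda_0'(s)=sw(s)$ and $\lambda_1'(s)=-(1-s)w(s)$ for a function $w$, here continuous and positive on $(0,1)$. Hence
\begin{equation}\label{eq:B}
  B(r,p)=\int_p^r(r-s)w(s)\,ds .
\end{equation}
We also need the inequality behind Theorem~1 of \cite{Vovk:2015}:
\begin{equation}\label{eq:exp}
  \Expect_r\exp\bigl(\eta\lambda(r,\cdot)-\eta\lambda(q,\cdot)\bigr)\le1,
  \qquad r,q\in[0,1].
\end{equation}
For $0<r<1$ it says that the convex set above lies below its tangent at the point indexed by $r$; for $r\in\{0,1\}$ it is trivial.

\subsection*{Degree}

The \emph{degree} $k$ of $\lambda$ is the larger of the orders of vanishing of $\lambda_0$ at $0$ and of $\lambda_1$ at $1$. (This agrees with the definition in \cite{Vovk:2015} whenever the two orders are equal.) Let $2\le k<\infty$. Swapping the labels if necessary, we assume that $0$ is the flatter end: for some $c>0$,
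$$
  \lambda_0(s)\sim cs^k
  \quad\text{and}\quad
  \lambda_1(1-s)\ge(c-o(1))s^k
  \qquad(s\to0).
$$
By smoothness,
\begin{equation}\label{eq:w}
  w(s)\sim cks^{k-2}
  \quad\text{and}\quad
  w(1-s)\ge(c-o(1))ks^{k-2}
  \qquad(s\to0).
\end{equation}
Thus $w(s)$ is at least a positive constant times $\min(s,1-s)^{k-2}$ on $(0,1)$. Restricting the integral \eqref{eq:B} to the middle third of the interval between $p$ and $r$, we obtain a rational $b>0$ such that
\begin{equation}\label{eq:pinsker}
  B(r,p)\ge b\,|r-p|^k,\qquad r,p\in[0,1].
\end{equation}

\subsection*{Examples}

The Brier loss function $(y-p)^2$ has $k=2$ and $c=1$. The spherical loss function, $\lambda_1(p)=\lambda_0(1-p)=1-p/\sqrt{p^2+(1-p)^2}$, has $k=2$ and $c=1/2$. The log loss function, $\lambda_1(p)=\lambda_0(1-p)=-\ln p$, has degree~$1$, and for it $B(r,p)$ is
$$
  \KL(r,p)=\kl(r,p)+\kl(1-r,1-p),
  \quad\text{where}\quad
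  \kl(x,v):=x\ln\frac xv-x+v .
$$
Note that $0\le\kl(x,v)\le(x-v)^2/v$ and $\kl(ax,av)=a\kl(x,v)$.

\section{Repetitive Predictions}

The data are binary sequences; the objects allowed in \cite{Vovk:2015} are omitted. We write $\Box$ for the empty sequence, $|\sigma|$ for the length of $\sigma$, and $\zeta^T$ for the first $T$ labels of $\zeta=y_1y_2\ldots$\,. A \emph{prediction algorithm} is a computable $F:\{0,1\}^*\to[0,1]$. Its cumulative loss is $\Loss_F^\lambda(\zeta^T):=\sum_{t\le T}\lambda(F(\zeta^{t-1}),y_t)$. The index ``$\ln$'' refers to the log loss function, and $P_F:=\exp(-\Loss_F^{\ln})$ is the probability measure determined by $F$. The algorithm that always predicts $0$ is denoted by $\mathbf0$.

A \emph{superloss process} is a function $L:\{0,1\}^*\to[0,\infty]$ such that for each $\sigma$ there is $q\in[0,1]$ with $L(\sigma y)\ge L(\sigma)+\lambda(q,y)$ for both $y$. Among the upper semicomputable superloss processes one is least up to an additive constant \cite{Kalnishkan:2015}. This is the \emph{predictive complexity} $\K^\lambda$; it is finite. The \emph{randomness deficiency}
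$$
  D_F^\lambda:=\Loss_F^\lambda-\K^\lambda
$$
is lower semicomputable and bounded below. We call $F$ \emph{optimal} for $\zeta$ under $\lambda$ if $\sup_TD_F^\lambda(\zeta^T)<\infty$, and we call $\zeta$ \emph{$\lambda$-predictable} if some algorithm is optimal for it under $\lambda$. The log-predictable sequences are those that are Martin-L\"of random for some computable measure. By Theorems~1 and~2 of \cite{Vovk:2015}, they are $\lambda$-predictable for every $\lambda$, and the converse holds when $\lambda$ has degree~$1$.

Let $\C$ be plain Kolmogorov complexity. If superloss processes $L_i$, indexed by finite objects $i$, are uniformly upper semicomputable, then
\begin{equation}\label{eq:mix}
  \K^\lambda(\sigma)\le L_i(\sigma)+O(\C(i)+1)
\end{equation}
uniformly in $i$ and $\sigma$. This is the usual mixing argument: by mixability, $-\eta^{-1}\ln\sum_i2^{-2\C(i)-1}e^{-\eta L_i}$ is an upper semicomputable superloss process.

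For $S:\{0,1\}^*\to\mathbb R$, let $\Delta S(\sigma)$ be the function $y\mapsto S(\sigma y)-S(\sigma)$.

\begin{lemma}\label{lem:drift}
Let $F$ be a prediction algorithm. If $S:\{0,1\}^*\to\mathbb R$ satisfies
\begin{equation}\label{eq:drift}
  \Expect_r\Delta S(\sigma)\le B(r,F(\sigma))
  \quad\text{for all $\sigma$ and all $r\in[0,1]$},
\end{equation}
then $\Loss_F^\lambda-S+S(\Box)$ is a superloss process. If $S$ is also lower semicomputable, then $S\le D_F^\lambda+O(1)$. Conversely, $S=D_F^\lambda$ satisfies \eqref{eq:drift} if it is finite.
\end{lemma}

\begin{proof}
Fix $\sigma$ and put $v:=\lambda(F(\sigma),\cdot)-\Delta S(\sigma)$. By \eqref{eq:drift}, $\Expect_rv\ge\Expect_r\lambda(r,\cdot)$ for all $r$. Hence the closed sets $I_y:=\{r:\lambda_y(r)\le v(y)\}$, $y\in\{0,1\}$, cover $[0,1]$, and $y\in I_y$. As $[0,1]$ is connected, they have a common point $q$, which proves the first claim. The second follows from the minimality of $\K^\lambda$. For the last, $\Delta\K^\lambda(\sigma)\ge\lambda(q,\cdot)$ for some $q$, and $\Expect_r\lambda(q,\cdot)\ge\Expect_r\lambda(r,\cdot)$.
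\end{proof}

\section{A Hardy Inequality for Deficiencies}\label{sec:upper}

In this section and the next two, $\lambda$ has degree $k$ with $2\le k<\infty$. We write $x^+:=\max(x,0)$.

\begin{theorem}\label{thm:hardy}
For every prediction algorithm $F$ there is a prediction algorithm $G$, not depending on $\lambda$, such that for all $\zeta$ and $T$,
\begin{equation}\label{eq:hardy}
  \sum_{t=1}^T\left(\frac{D_G^{\ln}(\zeta^t)^+}{t}\right)^k
  \le M_\lambda D_F^\lambda(\zeta^T)+M_{\lambda,F},
\end{equation}
where the constants depend only on their indices.
\end{theorem}

To explain the title of the section, let $\zeta=000\ldots$ and let $F$ output small numbers $p_t$. With $F$ in place of $G$, \eqref{eq:hardy} becomes, up to constants, Hardy's inequality $\sum_t\bigl(\frac1t\sum_{s\le t}p_s\bigr)^k\le\bigl(\frac k{k-1}\bigr)^k\sum_tp_t^k$.

The algorithm $G$ is a Bayesian mixture of truncations of $F$. The right truncation level at time $t$ is about $D_G^{\ln}(\zeta^t)/t$, which is not computable and changes with time. The algorithm $G$ can afford the logarithmic cost of guessing it. The superloss process that witnesses \eqref{eq:hardy} cannot, since only an additive constant is available. It will therefore use all levels simultaneously.

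\begin{proof}[Proof of Theorem~\ref{thm:hardy}]
For $j\ge1$ put $\epsilon_j:=2^{-j}$, let $F_j(\sigma)$ be the point of $[\epsilon_j,1-\epsilon_j]$ nearest to $F(\sigma)$, and let $D_j:=D^{\ln}_{F_j}$. Define $G$ by $P_G:=\sum_j2^{-j}P_{F_j}$. This measure is computable and positive, so $G$ is a prediction algorithm, and
\begin{equation}\label{eq:G}
  D_G^{\ln}\le D_j+j\ln2 .
\end{equation}

Fix $\sigma$, $r$, and $j$, and set $u:=|r-F(\sigma)|$. Let $r_y$ and $g_y$ be the probabilities of the label $y$ according to $r$ and $F_j(\sigma)$, and let $q_y:=\exp(\K^{\ln}(\sigma)-\K^{\ln}(\sigma y))$. Then $q_0+q_1\le1$, $g_y\ge\epsilon_j$, and $|r_y-g_y|\le u+\epsilon_j$. Integrating $|\sqrt x-1|\le\sqrt{|x-1|}$ from $1$ gives $x^{3/2}\le1+\frac32(x-1)+|x-1|^{3/2}$ for $x\ge0$. We apply H\"older's inequality and then this bound with $x=r_y/g_y$:
\begin{align*}
  \Expect_re^{\Delta D_j(\sigma)/3}
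  &=\sum_yq_y^{1/3}r_yg_y^{-1/3}
  \le\Bigl(\sum_yg_y(r_y/g_y)^{3/2}\Bigr)^{2/3}\\
  &\le\Bigl(1+2(u+\epsilon_j)^{3/2}\epsilon_j^{-1/2}\Bigr)^{2/3}
  \le\exp(4\epsilon_j+\delta_j),
\end{align*}
where $\delta_j:=4u^{3/2}\epsilon_j^{-1/2}$ if $\epsilon_j<u$ and $\delta_j:=0$ otherwise. (The last step uses $\frac43\cdot2^{3/2}<4$.)

Put $Z_j(\sigma):=\exp(D_j(\sigma)/3-5\epsilon_j|\sigma|)$. By Jensen's inequality,
\begin{align*}
  \Expect_r\ln(1+Z_j(\sigma\,\cdot))
  &\le\delta_j+\ln\bigl(1+e^{-\epsilon_j}Z_j(\sigma)\bigr)\\
  &\le\delta_j+\ln(1+Z_j(\sigma))-\frac{\epsilon_j}4\mathbf1_{\{Z_j(\sigma)>1\}},
\end{align*}
because $(1+e^{-\epsilon}z)/(1+z)\le(1+e^{-\epsilon})/2\le1-\epsilon/4$ for $z>1$ and $0<\epsilon\le1$. So the nonnegative process
$$
  U_j(\sigma):=\ln(1+Z_j(\sigma))
  +\frac{\epsilon_j}4\,\#\{\tau:\tau\text{ is a proper prefix of }\sigma,\ Z_j(\tau)>1\}
$$
satisfies $\Expect_r\Delta U_j(\sigma)\le\delta_j$. It is lower semicomputable uniformly in $j$, since $Z_j$ is. Hence $S:=\sum_j\epsilon_j^{k-1}U_j$ is lower semicomputable, and by \eqref{eq:pinsker},
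$$
  \Expect_r\Delta S(\sigma)
  \le4u^{3/2}\sum_{j:\epsilon_j<u}\epsilon_j^{k-3/2}
  \le\frac{4u^k}{1-2^{-1/2}}
  \le\frac{14}bB(r,F(\sigma)).
$$
As $S(\Box)\le\ln2$, the bound by $4u^k/(1-2^{-1/2})$ with $r\in\{0,1\}$ also shows, inductively, that $S$ is finite. Lemma~\ref{lem:drift} gives $S\le(14/b)D_F^\lambda+O(1)$. Writing $s_t:=\sum_j\epsilon_j^k\mathbf1_{\{Z_j(\zeta^t)>1\}}$, we conclude that
\begin{equation}\label{eq:s}
  \sum_{t=1}^Ts_t\le4S(\zeta^T)\le\frac{56}bD_F^\lambda(\zeta^T)+O(1);
\end{equation}
the term $t=T$ is covered by the logarithms in $U_j$.

Finally, fix $t\ge1$. We have $Z_1\le1$, since $D_1(\sigma)\le|\sigma|\ln2$. Let $j$ be the largest index not exceeding $\log_2(2t)$ for which $Z_j(\zeta^t)\le1$. By \eqref{eq:G}, $D_G^{\ln}(\zeta^t)\le15\epsilon_jt+\ln(2t)$. By maximality, either $\epsilon_j<1/t$ or $Z_{j+1}(\zeta^t)>1$, and in the second case $\epsilon_j\le2s_t^{1/k}$. Therefore
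$$
  \frac{D_G^{\ln}(\zeta^t)^+}t\le30s_t^{1/k}+\frac{15+\ln(2t)}t .
$$
The $k$th powers of the last term are summable, so \eqref{eq:s} implies \eqref{eq:hardy}.
\end{proof}

\begin{corollary}\label{cor:o}
If $F$ is optimal for $\zeta$ under $\lambda$, then the algorithm $G$ of Theorem~\ref{thm:hardy} satisfies $D_G^{\ln}(\zeta^T)=o(T^{1-1/k})$.
\end{corollary}

\begin{proof}
We use the standard fact that the log-loss deficiency is almost monotone. Let $E_n$ be the set of infinite sequences having a prefix on which $D_G^{\ln}>n$. Then $P_G(E_n)\le e^{-n}$, so $\sum_{n\ge1}n^{-2}e^nP_G(\cdot\cap E_n)$ is a finite lower semicomputable measure and is thus $O(e^{-\K^{\ln}})$. Once $D_G^{\ln}$ has exceeded $n$, it therefore stays above $n-2\ln n-O(1)$. In particular, $D_G^{\ln}(\zeta^t)\ge D_G^{\ln}(\zeta^T)/2-O(1)$ for $t\ge T$. It remains to note that the terms with $T\le t<2T$ on the left of \eqref{eq:hardy} have sum tending to $0$.
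\end{proof}

\section{A Criterion for Unavoidable Deficiency}\label{sec:criterion}

The main result of this note shows that Theorem~\ref{thm:hardy} describes exactly the rates of growth that a $\lambda$-predictable sequence can force.

\begin{theorem}\label{thm:criterion}
Let $h:\{1,2,\ldots\}\to[0,\infty)$ be nondecreasing, not necessarily computable. The following are equivalent.
\begin{itemize}
\item[(a)] There is a $\lambda$-predictable sequence $\zeta$ such that every prediction algorithm $G$ satisfies $D_G^{\ln}(\zeta^T)\ge h(T)$ from some $T$ on.
\item[(b)] $\sum_T(h(T)/T)^k<\infty$.
\end{itemize}
\end{theorem}

For example, a Brier-predictable sequence can force the deficiency $\sqrt T/(\ln T)^s$ on all algorithms if and only if $s>1/2$.

The sequence will be drawn at random. At each step the probability of $1$ is either $0$ or a small number $a_t$, and the choice between the two is made against all algorithms at once. These choices are hidden from every algorithm, yet they have a short description and so are available to $\K^{\ln}$. Diagonalizing with the help of a few bits of advice on which programs are total is the known way of constructing highly compressible computably random sequences \cite{Muchnik:1998,Lathrop:1999}. We apply it to the probabilities instead of the labels.

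We will twice use the following form of the martingale strong law. If the conditional variances of the increments of a martingale are $O(v_t)$, where the $v_t>0$ are constants with $\sum_tv_t=\infty$, then the martingale is $o(\sum_{t\le T}v_t)$ almost surely.

\begin{lemma}\label{lem:hidden}
Let $\theta\in(0,1)$ be computable. Let $a_t\in(0,1/2]$ be rational numbers such that $\C(a_1,\ldots,a_T)=O(\ln^2T)$ and $A_T:=\sum_{t\le T}a_t$ satisfies $A_T/\ln^2T\to\infty$. There is a probability measure $R$ on $\{0,1\}^\infty$, whose conditional probability $r_t$ of $y_t=1$ given the past is always $0$ or $a_t$, such that for $R$-almost all $\zeta$ and every prediction algorithm $G$,
$$
  D_G^{\ln}(\zeta^T)\ge\sum_{t=1}^T\kl(r_t,\theta a_t)-o(A_T).
$$
\end{lemma}

\begin{proof}
Number all programs $i=1,2,\ldots$, and call $i$ \emph{valid} if it computes a prediction algorithm. Let $Q_i$ be the measure that predicts $1/2$ at the steps $t\le2^i$; afterwards it follows program $i$ if $i$ is valid and keeps predicting $1/2$ otherwise. Put $Q:=\sum_i2^{-i}Q_i$. Then $Q$ is positive on all finite sequences, and $Q\ge2^{-i-2^i}P_G$ if $i$ computes $G$. On sequences of length at most $t$, $Q$ can be computed from the bits that say which $i<\log_2t$ are valid.

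Put $p_t:=\theta a_t$, and let $q_t$ be the conditional $Q$-probability of $y_t=1$. Given the past labels, $a_t$, and those bits, a fixed procedure computes a rational approximation to $q_t-p_t$ with error at most $2^{-t}p_t(1-p_t)$. Set $r_t:=a_t$ if the approximation is negative and $r_t:=0$ otherwise. This defines $R$ and ensures that
\begin{equation}\label{eq:opposite}
  (r_t-p_t)(q_t-p_t)\le2^{-t}p_t(1-p_t).
\end{equation}
The distribution of $\zeta^T$ under $R$ is rational and has Kolmogorov complexity $O(\ln^2T)$. Applying \eqref{eq:mix} to the log losses of all rational distributions on sequences of a fixed length (padded with zeros), we get
\begin{equation}\label{eq:code}
  \K^{\ln}(\zeta^T)\le-\ln R(\zeta^T)+O(\ln^2T).
\end{equation}

Let $P$ be the product measure with probabilities $p_t$. Under $R$, the conditional expectation of the factor by which $Q/P$ is multiplied at step $t$ is
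$$
  r_t\frac{q_t}{p_t}+(1-r_t)\frac{1-q_t}{1-p_t}
  =1+\frac{(r_t-p_t)(q_t-p_t)}{p_t(1-p_t)}\le1+2^{-t}
$$
by \eqref{eq:opposite}. So $Q/P$ divided by $\prod_{t\le T}(1+2^{-t})$ is a nonnegative supermartingale, and $Q/P$ is almost surely bounded along $\zeta$. On this event, \eqref{eq:code} gives, for every $G$,
$$
  D_G^{\ln}(\zeta^T)\ge\ln\frac{R(\zeta^T)}{P(\zeta^T)}-O(\ln^2T).
$$
The increment of $\ln(R/P)$ at step $t$ has conditional mean $\KL(r_t,p_t)\ge\kl(r_t,p_t)$. It equals $\ln(1/\theta)$ with conditional probability $r_t\le a_t$ and is $O(a_t)$ otherwise, so its conditional variance is $O(a_t)$. The strong law completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Theorem~\ref{thm:hardy} shows that (a) implies (b). Assume (b), and for $n\ge0$ put
$$
  N_n:=\bigl\lceil6h(2^{n+2})+2^{n/3}\bigr\rceil,
  \qquad
  a_t:=\min(1/2,\,2^{-n}N_n)\quad\text{for }2^n\le t<2^{n+1}.
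$$
We have $h(T)/T\ge2^{-n-3}h(2^{n+2})$ for $2^{n+2}\le T<2^{n+3}$, and $\sum_n2^{n(1-2k/3)}<\infty$. Hence $\sum_n2^n(2^{-n}N_n)^k<\infty$. In particular, $\sum_ta_t^k<\infty$, and $a_t=2^{-n}N_n$ for large $n$. It follows that, for large $n$,
$$
  A_T\ge N_n\ge6h(T)+2^{n/3}\quad\text{when }2^{n+1}\le T<2^{n+2}.
$$
The value of $a_t$ on the $n$th block can be written with $O(n+1)$ bits. So Lemma~\ref{lem:hidden} applies, and we take $\theta=1/2$. Since $\kl(r_t,a_t/2)\ge(\ln2-1/2)a_t$ and $\ln2-1/2>1/6$, almost surely every $G$ satisfies $D_G^{\ln}(\zeta^T)\ge A_T/6\ge h(T)$ from some $T$ on.

It remains to check that $\zeta$ is almost surely $\lambda$-predictable. By \eqref{eq:w} and \eqref{eq:B}, $\lambda_1(0)<\infty$ and $B(a,0)=O(a^k)$, so $\sum_tB(r_t,0)\le\sum_tB(a_t,0)<\infty$. By Lemma~\ref{lem:drift},
$$
  D_{\mathbf0}^\lambda(\zeta^T)-\sum_{t=1}^TB(r_t,0)
$$
is a supermartingale under $R$. It is bounded below and so converges almost surely. Thus the algorithm $\mathbf0$ is almost surely optimal for $\zeta$ under $\lambda$.
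\end{proof}

The theorem also separates loss functions of different degrees by the sequences that they allow us to predict.

\begin{corollary}
If $\Lambda$ has degree $l<k$, some $\lambda$-predictable sequence is not $\Lambda$-predictable.
\end{corollary}

\begin{proof}
For $l\ge2$, the function $h(T)=T^{1-1/l}$ satisfies (b) for $\lambda$ but not for $\Lambda$. For $l=1$, take $h(T)=T^{1/3}$.
\end{proof}

\section{The Exact Constant}\label{sec:constant}

We now let the deficiency of $F$ under $\lambda$ grow. Let $\theta$ be the root in $(0,1)$ of $(k-1)\ln\theta=k(\theta^{k-1}-1)$; we will see that it is unique, and hence computable. Put $\gamma:=\theta-\theta^k$ and
\begin{equation}\label{eq:Phi}
  \Phi(d,T):=\min_{m>0}\left(\frac{m^{k-1}d}c+\frac{\gamma T}m\right)
  =k\left(\frac dc\right)^{1/k}\left(\frac{\gamma T}{k-1}\right)^{1-1/k}.
\end{equation}

\begin{theorem}\label{thm:constant}
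\leavevmode
\begin{itemize}
\item[(a)] For every prediction algorithm $F$ there is a prediction algorithm $G$ with the following property. If $\sigma_n$ have lengths $T_n\to\infty$, and $d_n\ge D_F^\lambda(\sigma_n)$ satisfy $d_n/\ln T_n\to\infty$ and $d_n/T_n\to0$, then
$$
  D_G^{\ln}(\sigma_n)\le(1+o(1))\,\Phi(d_n,T_n).
$$
\item[(b)] For every rational $\alpha\in(0,1)$ there are a prediction algorithm $F$, a sequence $\zeta$, and numbers $T_n\to\infty$ and $d_n=\Theta(T_n^\alpha)$ such that $d_n\ge D_F^\lambda(\zeta^{T_n})$ and every prediction algorithm $G$ satisfies
$$
  D_G^{\ln}(\zeta^{T_n})\ge(1-o(1))\,\Phi(d_n,T_n).
$$
\end{itemize}
\end{theorem}

For $k=2$ we have $\theta\approx0.2032$. Thus $\Phi(d,T)\approx0.8047\sqrt{dT}$ for the Brier loss function and $\Phi(d,T)\approx1.138\sqrt{dT}$ for the spherical one.

To attain the constant we replace truncation by a smoother correction. Define
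$$
  f(x):=\begin{cases}(x^k-x)/(k-1)&\text{if }0\le x\le1\\x\ln x&\text{if }x\ge1,\end{cases}
  \qquad
  \psi(v):=e^{f'(v)-1}.
$$
The function $f$ is continuously differentiable and strictly convex. We have $\psi(v)=\exp\bigl(k(v^{k-1}-1)/(k-1)\bigr)$ for $v\le1$ and $\psi(v)=v$ for $v\ge1$. Let
$$
  \beta(x,v):=f(x)-f(v)-f'(v)(x-v)=\int_v^x(x-z)f''(z)\,dz .
$$
The next inequality gives part (a), and its cases of equality give part (b).

\begin{lemma}\label{lem:kl}
For all $x,v\ge0$, $\kl(x,\psi(v))\le\beta(x,v)+\gamma$. For $x\in\{0,1\}$, $\kl(x,\theta)=\beta(x,\theta)+\gamma$.
\end{lemma}

\begin{proof}
By the definitions,
$$
  \kl(x,\psi(v))=\beta(x,v)+\bigl[x\ln x-f(x)\bigr]+\bigl[f(v)-vf'(v)+\psi(v)\bigr].
$$
The first bracket is nonpositive, as $\ln x^{k-1}\le x^{k-1}-1$, and vanishes at $x\in\{0,1\}$. The second is $0$ for $v\ge1$. For $v\le1$ it is $\psi(v)-v^k$, with derivative $kv^{k-2}(\psi(v)-v)$. The function $\ln(\psi(v)/v)$ on $(0,1]$ has derivative $kv^{k-2}-1/v$, so it first decreases from $+\infty$ and then increases to $0$. It therefore has exactly one zero in $(0,1)$, namely $\theta$, and changes sign there from plus to minus. Hence $\psi(\theta)=\theta$, and the second bracket attains its maximum $\gamma$ at $v=\theta$.
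\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
(a) For integers $m\ge2$ put
$$
  \phi_m(p):=\frac{\psi(mp)}m,\qquad
  g_m(p):=\frac{\phi_m(p)}{\phi_m(p)+\phi_m(1-p)}\in(0,1).
$$
Let $G_m:=g_m\circ F$, and define $G$ by $P_G:=\sum_{m\ge2}P_{G_m}/(m(m-1))$. Fix rational $c'\in(0,c)$ and $\gamma'>\gamma$. We claim that, for all sufficiently large $m$,
\begin{equation}\label{eq:one-step}
  \KL(r,g_m(p))\le\frac{m^{k-1}}{c'}B(r,p)+\frac{\gamma'}m,
  \qquad r,p\in[0,1].
\end{equation}
Take $c''\in(c',c)$. By \eqref{eq:w}, there is $s_0\in(0,1/2)$ such that both $w(s)$ and $w(1-s)$ are at least $c''ks^{k-2}$ for $s\le s_0$. We will use only these bounds and \eqref{eq:pinsker}, so by symmetry we may assume $p\le1/2$. Then $\phi_m(1-p)=1-p$. The inequality $\ln z\le z-1$, applied to the denominator of $g_m$, and Lemma~\ref{lem:kl} give
\begin{align*}
  \KL(r,g_m(p))
  &\le\kl(r,\phi_m(p))+\kl(1-r,1-p)\\
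  &\le\int_p^r(r-s)\,mf''(ms)\,ds+\frac\gamma m+2(r-p)^2 .
\end{align*}
Let $m\ge1/s_0$. For $s\le s_0$ we have $mf''(ms)\le km^{k-1}s^{k-2}\le m^{k-1}w(s)/c''$, and for $s>s_0$ we have $mf''(ms)=1/s<1/s_0$. Therefore
$$
  \KL(r,g_m(p))\le\frac{m^{k-1}}{c''}B(r,p)+\frac\gamma m+\Bigl(2+\frac1{2s_0}\Bigr)(r-p)^2 .
$$
Since $(r-p)^2\le m^{-2}+m^{k-2}|r-p|^k\le m^{-2}+m^{k-2}B(r,p)/b$, the last term is absorbed for large $m$, and \eqref{eq:one-step} follows.

By the last claim of Lemma~\ref{lem:drift} for the log loss function and by \eqref{eq:one-step}, the processes
$$
  S_m(\sigma):=c'm^{1-k}\bigl(D_{G_m}^{\ln}(\sigma)-\gamma'|\sigma|/m\bigr)
$$
satisfy \eqref{eq:drift} for large $m$. They are uniformly lower semicomputable, and $S_m(\Box)\le0$. Lemma~\ref{lem:drift} and \eqref{eq:mix} give $S_m\le D_F^\lambda+O(\ln m)$, whence
$$
  D_G^{\ln}(\sigma_n)\le\frac{m^{k-1}}{c'}\bigl(d_n+O(\ln m)\bigr)+\frac{\gamma'T_n}m+2\ln m .
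$$
Let $m$ be the minimizer $(c\gamma T_n/((k-1)d_n))^{1/k}$ in \eqref{eq:Phi}, rounded up. Then $m\to\infty$ and $\ln m=o(d_n)$. As $G$ does not depend on $c'$ and $\gamma'$, we obtain (a) by letting $c'\to c$ and $\gamma'\to\gamma$.

(b) Put $T_0:=0$, and for $n\ge1$ put $T_n:=2^{n^2}$, $m_n:=2^{\lceil(1-\alpha)n^2/k\rceil}$, and $a_t:=1/m_n$ for $T_{n-1}<t\le T_n$. The sequence $(a_t)$ is computable and $A_T\ge Ta_T\ge T^{1/2-o(1)}$. Let $R$ be given by Lemma~\ref{lem:hidden} for the present $\theta$, and let $F$ predict $p_t:=\theta a_t$. The numbers $\beta_t:=\beta(r_t/a_t,\theta)$ take at most two values, both positive. By Lemma~\ref{lem:kl}, \eqref{eq:B}, and \eqref{eq:w},
$$
  \kl(r_t,p_t)=a_t(\beta_t+\gamma),
  \qquad
  B(r_t,p_t)\sim ca_t^k\beta_t .
$$
Put $V_n:=\sum_{t\le T_n}B(r_t,p_t)$. The $i$th block contributes $\Theta(T_i^\alpha)$, so the last block dominates:
$$
  V_n\sim cm_n^{-k}\sum_{T_{n-1}<t\le T_n}\beta_t=\Theta(T_n^\alpha).
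$$
By Lemma~\ref{lem:hidden} and \eqref{eq:Phi}, almost surely every $G$ satisfies
\begin{equation}\label{eq:lower}
  D_G^{\ln}(\zeta^{T_n})
  \ge(1-o(1))\left(\frac{m_n^{k-1}V_n}c+\frac{\gamma T_n}{m_n}\right)
  \ge(1-o(1))\,\Phi(V_n,T_n).
\end{equation}

To bound the deficiency of $F$, write
$$
  D_F^\lambda(\zeta^T)
  =\sum_{t\le T}\bigl(\lambda(p_t,y_t)-\lambda(r_t,y_t)\bigr)+Y_T,
  \qquad
  Y_T:=\sum_{t\le T}\lambda(r_t,y_t)-\K^\lambda(\zeta^T).
$$
By \eqref{eq:exp}, $e^{\eta Y_T}$ is a supermartingale under $R$, so $Y_T$ is almost surely bounded above. Also,
$$
  \lambda(p_t,y_t)-\lambda(r_t,y_t)=B(r_t,p_t)+(y_t-r_t)\int_{p_t}^{r_t}w(s)\,ds .
$$
The last term has conditional mean $0$ and conditional variance $O(a_t^{2k-1})=O(a_t^k)$. The strong law now gives $D_F^\lambda(\zeta^{T_n})\le(1+o(1))V_n$ almost surely. Choose $\zeta$ satisfying this and \eqref{eq:lower}, and set $d_n:=\max(V_n,D_F^\lambda(\zeta^{T_n}))\sim V_n$.
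\end{proof}

\section{Turing Degrees of Predictable Sequences}\label{sec:degrees}

One might still hope that every $\lambda$-predictable sequence is a log-predictable one in a different encoding. By the Levin--Kautz theorem (see \cite{Bienvenu:2011}, Theorem~3.3), a noncomputable sequence that is Martin-L\"of random for a computable measure is Turing equivalent to one that is Martin-L\"of random for the uniform measure. So for loss functions of degree~$1$, the noncomputable predictable sequences occupy exactly the degrees of random sequences. All other CPMS loss functions share a different answer. A function is \emph{diagonally noncomputable} (DNC) if, for every $n$, its value at $n$ is not the output of the $n$th program on input $n$. A Turing degree is DNC if it computes such a function.

\begin{theorem}\label{thm:degrees}
Let $\lambda$ have degree at least $2$, possibly infinite. A Turing degree contains a noncomputable $\lambda$-predictable sequence if and only if it is DNC.
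\end{theorem}

The proof relies on a result of Kjos-Hanssen, Merkle, and Stephan (\cite{KMS:2011}, Proposition~2.2 and Theorem~2.3). For $\omega\in\{0,1\}^\infty$ the following are equivalent:
\begin{itemize}
\item[(i)] $\omega$ computes a DNC function;
\item[(ii)] $\omega$ computes an unbounded nondecreasing lower bound on $T\mapsto\C(\omega^T)$;
\item[(iii)] given $n$, $\omega$ can compute a number $j$ with $\C(j)\ge n$.
\end{itemize}
The use of (iii) for avoiding small computably enumerable sets is also taken from \cite{KMS:2011}.

\begin{proof}[Proof of Theorem~\ref{thm:degrees}]
Let $F$ be optimal under $\lambda$ for a noncomputable $\zeta$. Round the predictions of $F$ computably, guessing $1$ only when $F\ge1/3$ and $0$ only when $F\le2/3$. The number $e(T)$ of wrong guesses on $\zeta^T$ is nondecreasing and computable from $\zeta$. It is unbounded, since otherwise $\zeta$ would be computable. Each wrong guess costs $F$ at least $\delta:=\min(\lambda_0(1/3),\lambda_1(2/3))>0$, so $\K^\lambda(\zeta^T)\ge\delta e(T)-O(1)$. On the other hand, \eqref{eq:mix}, applied to the algorithms that predict a given finite sequence followed by zeros, gives $\K^\lambda(\sigma)=O(\C(\sigma)+1)$. Hence $\zeta$ satisfies (ii).

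Conversely, let $\omega=\omega_1\omega_2\ldots$ satisfy (iii). We may assume $\lambda_0'(0)=0$; then $w$ is bounded near $0$ and $\lambda_1(0)<\infty$. Put $D:=D_{\mathbf0}^\lambda$ and fix a positive integer $N$ with $D\ge-N$. For each $\tau$ there is $q=q(\tau)$ such that
\begin{equation}\label{eq:step}
  D(\tau0)\le D(\tau)-\lambda_0(q),
  \qquad
  D(\tau1)\le D(\tau)+\lambda_1(0)-\lambda_1(q).
\end{equation}
In particular, appending a $0$ never increases $D$. Compute rational numbers $q_n\in(0,1)$ with $\lambda_1(0)-\lambda_1(q_n)<2^{-n}$.

Starting from $\sigma_0:=\Box$, we construct $\sigma_n$ with $D(\sigma_n)\le1-2^{-n}$. Given $\sigma_{n-1}$, we can enumerate the set
$$
  W_n:=\{i\ge0:D(\sigma_{n-1}0^i1)>1-2^{-n}\}.
$$
If $i\in W_n$ and $\tau=\sigma_{n-1}0^i$, then $D(\tau1)>D(\tau)+2^{-n}$. By \eqref{eq:step}, $q(\tau)>q_n$, and so $D(\tau0)\le D(\tau)-\lambda_0(q_n)$. As $D$ stays in $[-N,1]$ along $\sigma_{n-1}000\ldots$, we get $|W_n|\le(N+1)/\lambda_0(q_n)$. An element $i$ of $W_n$ is determined by $n$, $\sigma_{n-1}$, and its position in the enumeration. From $n$ and $\sigma_{n-1}$ we can therefore compute a common upper bound on $\C(\lfloor i/2\rfloor)$ for $i\in W_n$. By (iii), $\omega$ computes a number $j$ with $2j,2j+1\notin W_n$. Put $\sigma_n:=\sigma_{n-1}0^{2j+\omega_n}1$.

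The limit $\zeta$ of the $\sigma_n$ is computable from $\omega$, and $\omega$ can be read off from the parities of its runs of zeros. All prefixes of $\zeta$ have $D\le1$, so $\mathbf0$ is optimal for $\zeta$.
\end{proof}

\begin{corollary}
There is a noncomputable Brier-predictable sequence that computes no noncomputable log-predictable sequence.
\end{corollary}

\begin{proof}
Kumabe and Lewis \cite{Kumabe:2009} constructed a minimal Turing degree that is DNC. Take a Brier-predictable $\zeta$ of this degree. A noncomputable log-predictable sequence computable from $\zeta$ would have the same degree, which would then contain a Martin-L\"of random sequence by the Levin--Kautz theorem. But the even and odd halves of a random sequence are Turing incomparable, so its degree is not minimal.
\end{proof}

\section{Anticipated Questions}\label{sec:FAQ}

\begin{Question}
Can we take $G=F$ in Theorem~\ref{thm:hardy}, at least if $F$ never predicts $0$ or $1$?
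\end{Question}
No. Let $\zeta$ be constructed as in the proof of Theorem~\ref{thm:criterion} for $h(T)=T^{1/3}$. It is noncomputable and so contains infinitely many $1$s. Given any computable $H\ge0$, let $F$ predict $p_t:=e^{-H(t)-t}$. Then $\Loss_F^\lambda\le\Loss_{\mathbf0}^\lambda+\sum_t\lambda_0(p_t)$, so $F$ is optimal for $\zeta$ under $\lambda$. Yet $D_F^{\ln}(\zeta^t)\ge H(t)+t-t\ln2-O(1)$ whenever $y_t=1$.

\begin{Question}
Would it help to design $G$ from scratch instead of correcting $F$?
\end{Question}
Not in the worst case. The algorithms in Theorems~\ref{thm:hardy} and~\ref{thm:constant}(a) only move the predictions of $F$ away from $0$ and $1$ and learn how far to move them. The matching lower bounds hold for all algorithms, including those chosen with knowledge of $\zeta$.

\begin{Question}
What changes if each label comes with an object?
\end{Question}
Theorems~\ref{thm:hardy}--\ref{thm:constant} remain true. The one-step inequalities in the upper bounds are applied to each past and each current object, and in the lower bounds we keep the object constant. Theorem~\ref{thm:degrees} needs the absence of objects, since they could encode an arbitrary sequence.

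\section{Conclusion}

The rate $T^{1-1/k}$ suggested by Vovk's example is the true worst-case price of knowing only that an algorithm is optimal under a loss function of degree $k$, provided that we may correct the algorithm. The attainable rates are given by an exact convergence criterion, and there are data on which no algorithm avoids them. For nearly optimal algorithms the price is known with its leading constant. We have not determined the best constant $M_\lambda$ in \eqref{eq:hardy}, or the rates for loss functions of infinite degree.

\end{document}
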